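# Sharp Rates for the Finite-Horizon Approximation of Infinite-Horizon Optimal Controllers with a Nondegenerate Equilibrium

Claude

*Autonomous unpublished manuscript*

## Summary

We determine how fast the feedback given by a finite-horizon Hamilton–Jacobi–Bellman (HJB) equation approaches the infinite-horizon optimal feedback of a control-affine system. We assume that trajectories of bounded cost are bounded and that the origin is nondegenerate: the data are $C^3$ near it, the linearization is stabilizable, and the state cost has a positive definite Hessian. The terminal cost may be any locally Lipschitz, positive semidefinite function.

On every compact set of states with finite optimal cost, the value error at horizon $T$ is $O(\epsilon_T)$, where $\epsilon_T=|e^{A_cT}|^\beta$. Here $A_c$ is the optimal linearized closed-loop matrix, and one can take $\beta=2$ for $C^{1,1}$ terminal costs and $\beta=1$ in general. If the optimal feedback is continuous, the uniform feedback error is $O(\epsilon_T^{k/(2k+1)})$ for $C^{k-1,1}$ data and $O(\epsilon_T)$ for analytic data. For $C^{1,1}$ data, the $L^1$ feedback error is $O(\epsilon_T)$ even when the optimal feedback is discontinuous. Examples attain all these rates and show that neither assumption can be deleted.

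## 1 Introduction

The optimal stabilizing controller of a nonlinear system is computed from the gradient of its value function $V^\star$. Since the steady-state HJB equation has other solutions too, Fotiadis and Vamvoudakis [1] train physics-informed neural networks on a finite-horizon HJB equation instead. Their Theorem 1 states that the finite-horizon value $V_T$ and feedback $\mu_T$ converge uniformly on compact sets to $V^\star$ and the optimal feedback $\mu^\star$. It treats both value functions as classical solutions and gives no rate for the feedback. The convergence of the feedback is inferred from that of the values, a step that needs care because a uniformly small function can have a large gradient.

Much is known about the values. There are near-optimality bounds for receding horizon control and value iteration [2, 3], large-time expansions for dissipative problems [4], and exponential convergence for Tonelli Hamiltonians whose Aubry set consists of finitely many hyperbolic equilibria [5]. Residual-based bounds on the value and cost of neural solutions are given in [6].

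The rates we know for the control itself are local. Kunisch and Pfeiffer [7] prove exponential estimates for receding horizon control of bilinear systems with small initial states. Huang and Song [8] bound the effect of the terminal cost on the initial control for local stationary branches in discrete time, and related local turnpike estimates appear in [9]. Global convergence of gradients is known, without a rate, for Tonelli Hamiltonians [10, 11]. These correspond to fully actuated systems, for which $C^1$ solutions are automatically $C^{1,1}$ [12]. That argument does not apply to underactuated systems.

*Contributions:* We obtain sharp feedback rates on arbitrary compact sets of states with finite optimal cost, with no rank condition on the input matrix. Under the two assumptions in the Summary, Theorem 2 gives:

- the uniform rate $\epsilon_T^{k/(2k+1)}$ for $C^{k-1,1}$ data and continuous $\mu^\star$, which is $\epsilon_T^{1/3}$ for data that are only locally Lipschitz away from the origin;
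- the uniform rate $\epsilon_T$ for analytic data and continuous $\mu^\star$, whereas even $\epsilon_T^{1/2}$ can fail for $C^\infty$ data;
- the $L^1$ rate $\epsilon_T$ for $C^{1,1}$ data, with no regularity hypothesis on $V^\star$, $V_T$ or $\mu^\star$.

The first rate follows from a pointwise inequality between feedback errors and value errors (Theorem 1), which needs neither assumption. All results concern exact value functions, and training errors are not considered.

*Structure:* Section 2 sets up the problem, and Section 3 proves the pointwise inequality. Section 4 derives the rates. Section 5 shows that they are sharp, and Section 6 concludes.

*Notation:* We write $|\cdot|$ for Euclidean and induced norms, $|v|_M^2=v^\top Mv$, and $\mathcal B_r$ for the closed ball of radius $r$ about the origin. The norm $\|\cdot\|_K$ is the supremum over those points of $K$ where the function is defined. A function is $C^{k-1,1}$ if its derivatives of order $k-1$ are locally Lipschitz, and $\partial$ is Clarke's generalized gradient. Positive constants $C,c$ may change from line to line, but never depend on $T$ or on the initial state.

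## 2 Problem Formulation

We study the system and running cost
$$\dot x=f(x)+g(x)u,\qquad \ell(x,u)=Q(x)+|u|_R^2, \tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $f(0)=0$, $R\succ0$, and $Q$ is positive definite. The *data* $f,g,Q$ are $C^{k-1,1}$ for an integer $k\ge1$. For $\psi:\mathbb R^n\to[0,\infty]$, put
$$\mathcal S_T\psi(x_0)=\inf_u\Big\{\int_0^T\ell(x,u)\,dt+\psi(x(T))\Big\},$$
the infimum being over $L^2$ controls whose trajectory from $x_0$ exists on $[0,T]$.

Fix a locally Lipschitz $\phi\ge0$ with $\phi(0)=0$, and let $V_T=\mathcal S_T\phi$. This is the function $V_T(\cdot,0)$ of [1]. Let $V^\star$ be the infimum of $\int_0^\infty\ell\,dt$ over controls that drive the state to the origin as $t\to\infty$. Dynamic programming gives $V_T=\mathcal S_\tau V_{T-\tau}$ and $V^\star=\mathcal S_\tau V^\star$. At points of differentiability, define
$$\mu_T=-\tfrac12R^{-1}g^\top\nabla V_T,\qquad \mu^\star=-\tfrac12R^{-1}g^\top\nabla V^\star.$$
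Let $\mathcal H(x,p,u)=p^\top(f(x)+g(x)u)+\ell(x,u)$ and $H=\min_u\mathcal H$. Throughout, $\Omega$ is a compact subset of $\mathcal D=\{V^\star<\infty\}$.

**Definition 1.** We say that $\mu^\star$ is *continuous near* $\Omega$ if, on an open set containing $\Omega$, the function $V^\star$ is Lipschitz, $H(x,\nabla V^\star)=0$ almost everywhere, and $\mu^\star$ agrees almost everywhere with a continuous function. We then denote that function by $\mu^\star$.

This holds whenever $V^\star$ is a $C^1$ solution of the HJB equation, as in [1]. Section 4 uses two further assumptions.

**Assumption 1.** For each $M$ there is $M'$ such that every trajectory with $|x(0)|\le M$ and $\int_0^T\ell\,dt\le M$ stays in $\mathcal B_{M'}$ on $[0,T]$, whatever $T$ is.

**Assumption 2.** The data are $C^3$ near the origin, $Q_0=\frac12\nabla^2Q(0)\succ0$, and $(A,B)=(Df(0),g(0))$ is stabilizable.

Under Assumption 2, let $P\succ0$ be the stabilizing solution of $A^\top P+PA+Q_0=PBR^{-1}B^\top P$. Set
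$$G=R^{-1}B^\top P,\qquad A_c=A-BG,\qquad \rho(T)=|e^{A_cT}|,\qquad \epsilon_T=\rho(T)^\beta.$$
Here $\beta=2$ if $|\nabla\phi(x)|\le C|x|$ almost everywhere near the origin, and $\beta=1$ otherwise. Every $C^{1,1}$ terminal cost, including $\phi\equiv0$, has $\beta=2$. By the Jordan form, $\rho(t)\asymp(1+t)^de^{-\lambda t}$, where $-\lambda<0$ is the spectral abscissa of $A_c$ and $d\ge0$ is an integer.

**Remark 1.** Assumption 1 holds if $Q\ge c|x|^2$, $|f|\le C|x|^3$ and $|g|\le C|x|^2$ for $|x|\ge1$, because then $\frac d{dt}\ln|x|\le C\ell$ there. The three systems simulated in [1] are analytic and satisfy both assumptions.

We use two standard facts without further comment. If $\psi$ is continuous and a minimizing sequence of trajectories is bounded, then the infimum $\mathcal S_T\psi(x_0)$ is attained, by weak compactness in $L^2$ and convexity in $u$. If $\psi$ is locally Lipschitz and the optimal pairs from nearby states are bounded in $L^\infty\times L^2$, then $\mathcal S_T\psi$ is locally Lipschitz. To see this, reuse an optimal control from a nearby state and apply Gronwall's inequality.

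Call $(x,u,p)$ an *extremal* if $(x,u)$ solves (1), $p$ is absolutely continuous, and
$$-\dot p\in\partial_x\mathcal H(x,p,u),\qquad u=-\tfrac12R^{-1}g(x)^\top p. \tag{2}$$
Its control is continuous, and $|\dot p|\le C(1+(1+|u|)|p|)$ while $x$ stays in a compact set. Where the data are $C^1$, an extremal solves $\dot x=H_p$, $\dot p=-H_x$.

**Lemma 1.** *Let $(x,u)$ be optimal for $\mathcal S_T\psi(x_0)$, with $\psi$ Lipschitz near $x(T)$. Then $(x,u)$ belongs to an extremal with $p(T)\in\partial\psi(x(T))$. If $\mathcal S_T\psi$ is differentiable at $x_0$, one can also require $p(0)=\nabla\mathcal S_T\psi(x_0)$.*

*Proof.* The first claim is Clarke's maximum principle [13, Theorem 22.26]. It requires the dynamics and running cost to have a local Lipschitz constant in $x$ that is integrable along the optimal control. Here that constant is $C(1+|u|)$. The cost multiplier is nonzero because the final state is free.

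For the second claim, choose a $C^1$ function $\zeta\le\mathcal S_T\psi$ near $x_0$, with equality at $x_0$. The pair remains locally optimal when the initial state is freed and $-\zeta(x(0))$ is added to the cost. Transversality then gives $p(0)=\nabla\zeta(x_0)$. ∎

## 3 From Value Errors to Feedback Errors

Assumptions 1 and 2 are not used in this section. We bound $V_T$ from above using an optimal trajectory that leaves $x_0$, and $V^\star$ from below using one that arrives at $x_0$. This two-sided comparison comes from weak KAM theory [12]. To carry it out for underactuated systems, we perturb the control by a kernel with vanishing moments, a device familiar from kernel smoothing.

**Lemma 2.** *Let $\mu^\star$ be continuous near $\Omega$. There is $\sigma\in(0,1]$ such that each $x_0\in\Omega$ is the endpoint of an extremal on $[-\sigma,0]$ with $u=\mu^\star(x)$, $|p(0)|\le C$, and*
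$$V^\star(x(-s))=\int_{-s}^0\ell\,dt+V^\star(x_0),\qquad 0\le s\le\sigma. \tag{3}$$

*Proof.* The field $F=f+g\mu^\star$ is continuous near $\Omega$. Peano's theorem gives a solution of $\dot x=F(x)$ ending at $x_0$, on an interval of uniform length. We have $\nabla V^{\star\top}F=-\ell(\cdot,\mu^\star)$ almost everywhere. Since $\nabla V^\star$ is bounded and $F$ is continuous, the mollifications $V^\eta$ of $V^\star$ satisfy $\nabla V^{\eta\top}F\to-\ell(\cdot,\mu^\star)$ locally uniformly. Integrating along the solution gives (3). The pair is therefore optimal for $\mathcal S_\sigma V^\star$, and Lemma 1 applies. ∎

**Lemma 3.** *Let $(x,u,p)$ be an extremal on $[0,\sigma]$ with $x(0)=x_0\in\Omega$, $|p(0)|\le L$ and $|u(0)|\le N$, where $L,N\ge1$. Let $|v|=1$, $0<s\le c/(LN)$ and $0<h\le c$, and put*
$$\mathcal E=h^2/s+h(LNs)^k.$$
*There is a solution $(y,\tilde u)$ of (1) on $[0,s]$ with $y(s)=x(s)$, $|y-x|\le Ch$, and*
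$$y(0)=x_0+hg(x_0)v+O(\mathcal E),\qquad \int_0^s[\ell(y,\tilde u)-\ell(x,u)]\,dt=-2h\,u(0)^\top Rv+O(\mathcal E).$$
*The constants depend only on the data, $R$, $\Omega$ and $\sigma$.*

*Proof.* Put $\Lambda=LN$. As long as $|x-x_0|\le1$, $|p|\le2L$ and $|u|\le2N$, equations (1) and (2) give $|\dot x|\le CN$ and $|\dot p|+|\dot u|\le C\Lambda$. These bounds therefore persist on $[0,c/\Lambda]$. On that interval,
$$|x^{(j)}|\le CN\Lambda^{j-1},\qquad |p^{(j)}|+|u^{(j)}|\le C\Lambda^j,\qquad 1\le j\le k. \tag{4}$$
Indeed, suppose (4) holds up to $j<k$. Differentiating the state and costate equations $j$ times gives the bounds on $x^{(j+1)}$ and $p^{(j+1)}$. The chain rule then gives $|(g\circ x)^{(i)}|\le CN\Lambda^{i-1}$ for $1\le i\le j+1$. Leibniz's rule applied to $g(x)^\top p$ gives the bound on $u^{(j+1)}$.

Fix a polynomial $\kappa$ with $\int_0^1\kappa=1$ and $\int_0^1t^j\kappa(t)\,dt=0$ for $1\le j<k$. Let $w(t)=(h/s)\kappa(t/s)v$. By Taylor's formula, every $C^{k-1,1}$ matrix function $M$ with $|M^{(k)}|\le C\Lambda^k$ satisfies
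$$\int_0^sMw\,dt=hM(0)v+O(h(\Lambda s)^k). \tag{5}$$
Take $\tilde u=u-w$ and solve (1) backward from $y(s)=x(s)$. Since $\int_0^s(1+|u|)\,dt\le C$ and $\int_0^s|w|\,dt\le Ch$, the solution exists and $|y-x|\le Ch$.

Append the accumulated state cost as an extra coordinate, so that the fields become $\bar f=(f,Q)$ and $\bar g=(g,0)$. Let $Z$ be the perturbed minus the original augmented trajectory, normalized by $Z(s)=0$. We claim that
$$Z(0)=h\bar g(x_0)v+O(h^2+h(\Lambda s)^k). \tag{6}$$
For $k=1$, this follows from $Z(0)=\int_0^s\bar g(y)w\,dt+O(hNs)$ and $|y(t)-x_0|\le C(h+Ns)$.

For $k\ge2$, let $\mathcal A(t)$ be the state Jacobian of $\bar f+\bar gu$ along the original pair. Then
$$\dot Z=\mathcal AZ-\bar g(x)w+O(Nh^2+h|w|).$$
With $\dot Y=-Y\mathcal A$ and $Y(0)=I$, we get $Z(0)=\int_0^sY\bar g(x)w\,dt+O(h^2)$. By (4), $|\mathcal A^{(j)}|\le C\Lambda^{j+1}$ for $j<k$. Hence (5) applies to $M=Y\bar g(x)$ and proves (6).

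The first $n$ coordinates of (6) give the formula for $y(0)$. The last gives $\int_0^s[Q(y)-Q(x)]\,dt=O(\mathcal E)$. The control cost changes by $-2\int_0^su^\top Rw\,dt+O(h^2/s)$, and (5) with $M=u^\top R$ completes the proof. ∎

**Theorem 1.** *Let the data be $C^{k-1,1}$, let $\mu^\star$ be continuous near $\Omega$, and let $K$ be a compact neighborhood of $\Omega$. Suppose that $T\ge1$, that $V_T$ is differentiable at $x_0\in\Omega$, and that the infimum $V_T(x_0)$ is attained. If*
$$\Delta=(1+|\nabla V_T(x_0)|)\,\|V_T-V^\star\|_K\le1,$$
*then*
$$|\mu_T(x_0)-\mu^\star(x_0)|\le C\Delta^{k/(2k+1)},$$
*with $C$ independent of $T$, $x_0$ and $\phi$.*

*Proof.* Put $L=1+|\nabla V_T(x_0)|$ and $N=1+|\mu_T(x_0)|$. Take any $\varepsilon>0$ with $\|V_T-V^\star\|_K\le\varepsilon\le1/L$. Apply Lemma 3 to the extremal of Lemma 1. Dynamic programming gives a point $y_1=x_0+hg(x_0)v+O(\mathcal E)$ with
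$$V_T(y_1)\le V_T(x_0)-2h\,\mu_T(x_0)^\top Rv+C\mathcal E. \tag{7}$$

Now let $(x,u,p)$ be the extremal of Lemma 2. Then $(x(-t),-u(-t),-p(-t))$ is an extremal for the data $(-f,g,Q)$, with bounded initial control and costate. Apply Lemma 3 to it and reverse time again. We obtain a trajectory from $x(-s)$ to a point $y_2=x_0+hg(x_0)v+O(\mathcal E)$, with cost
$$\int_{-s}^0\ell(x,u)\,dt+2h\,\mu^\star(x_0)^\top Rv+O(\mathcal E).$$
Dynamic programming and (3) yield
$$V^\star(y_2)\ge V^\star(x_0)-2h\,\mu^\star(x_0)^\top Rv-C\mathcal E. \tag{8}$$
Both $y_i$ lie within $Ch$ of $x_0$, hence in $K$ when $h$ is small. As $V^\star$ is Lipschitz, (8) also holds with $y_1$ in place of $y_2$. Subtract it from (7), and choose $v$ in the direction of $R(\mu_T-\mu^\star)(x_0)$. This gives
$$|\mu_T(x_0)-\mu^\star(x_0)|\le C\big(\varepsilon/h+h/s+(LNs)^k\big).$$
Choose $s=c(L\varepsilon)^{1/(2k+1)}/(LN)$ and $h=\sqrt{\varepsilon s}$, which are admissible when $c$ is small. Then
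$$|\mu_T(x_0)-\mu^\star(x_0)|\le C\sqrt N\,(L\varepsilon)^{k/(2k+1)}.$$
Since $L\varepsilon\le1$ and $\mu^\star$ is bounded on $\Omega$, this implies $N\le C+C\sqrt N$, so $N\le C$. Let $\varepsilon$ decrease to $\|V_T-V^\star\|_K$. ∎

## 4 Rates of Approximation of $V^\star$ and $\mu^\star$

Assumptions 1 and 2 hold throughout this section. We first estimate the error near the origin, and then carry the estimate to $\Omega$ over a time interval of fixed length.

### 4.1 Approximation near the Origin

We use the following classical consequence of the stable manifold theorem [14, 15]. Near the origin there is a $C^3$ function $S(x)=|x|_P^2+O(|x|^3)$ with $H(x,\nabla S)=0$. Put $\mu_S=-\frac12R^{-1}g^\top\nabla S$ and $F=f+g\mu_S$. Then $DF(0)=A_c$, so $\mu_S$ is locally exponentially stabilizing. Along trajectories in the domain of $S$, completing the square gives
$$\int_0^T\ell\,dt=S(x(0))-S(x(T))+\int_0^T|u-\mu_S(x)|_R^2\,dt. \tag{9}$$

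Call a family of functions $\psi:\mathbb R^n\to[0,\infty]$ *tame* if all its members satisfy $\psi(x)\le C|x|$ on a common ball about the origin, with a common constant.

**Lemma 4.** *The set $\mathcal D$ is open, and $V^\star=S$ near the origin. Given a tame family, $\eta>0$ and a compact $K\subset\mathcal D$, there are $\delta,\tau>0$ with the following properties. Let $\psi$ belong to the family, and let a trajectory have finite cost at most $\mathcal S_T\psi(x(0))+\delta$.*

1. *Once it meets $\mathcal B_\delta$, it remains in $\mathcal B_\eta$.*
2. *If $x(0)\in K$ and $T\ge\tau$, its cost is at most $C$ and it lies in $\mathcal B_\eta$ on $[\tau,T]$.*

*Proof.* On the shell $\eta/2\le|x|\le\eta$ we have $|\dot x|\le C_\eta\ell$, so crossing the shell costs at least some $c_\eta>0$. From $\mathcal B_\delta$, the feedback $\mu_S$ has total remaining cost at most $C\delta$ over any horizon. Choosing $\delta<\min\{1,\eta/2\}$ small, with $(C+1)\delta<c_\eta$, proves item 1. The same argument applies on the infinite horizon, and (9) then gives $V^\star=S$ near the origin.

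Each point of $\mathcal D$ can be steered in finite time into a small open ball about the origin, and the same control works for nearby points. Thus $\mathcal D$ is open. Continuing with $\mu_S$ and using compactness gives $\mathcal S_T\psi\le C$ on $K$ for all large $T$. By Assumption 1, the trajectories in item 2 stay in a fixed compact set. On that set, $Q\ge c$ outside $\mathcal B_\delta$. They therefore meet $\mathcal B_\delta$ within a bounded time, and item 1 applies. ∎

The next estimate is close in spirit to the local results of [7, 8]. We need it for Lipschitz terminal costs and with the exact factor $\rho(T)$.

**Lemma 5.** *There is $r>0$ such that, for all $T\ge0$, the function $V_T-V^\star$ has Lipschitz constant at most $C\epsilon_T$ on $\mathcal B_r$. If $\phi\equiv0$, then $\|V_T-V^\star\|_{\mathcal B_{r'}}\ge c\,r'^2\rho(T)^2$ for all small $r'$.*

*Proof.* Let $\Psi$ be the transition matrix of $A_c+E(t)$ on $[0,T]$. Variation of constants, Gronwall's inequality and the Cauchy–Schwarz inequality show that, if $\|E\|_{L^2}\le C$, then
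$$|\Psi(t,t')|\le Ce^{-3\lambda(t-t')/4+C\sqrt{t-t'}}\le Ce^{-\lambda(t-t')/2},\qquad t\ge t'. \tag{10}$$
Put $\nu(t)=\min\{t,T-t\}$. For $t'\le t\le T$ we have $\rho(t-t')\rho(t')\le C(1+\nu(t'))^d\rho(t)$. Gronwall's inequality for $|\Psi(t,0)|/\rho(t)$ therefore gives
$$|\Psi(T,0)-e^{A_cT}|\le C\iota e^{C\iota}\rho(T),\qquad \iota=\int_0^T(1+\nu)^d|E|\,dt. \tag{11}$$

Fix a small $\eta$. By Lemma 4, for small $r$ the optimal trajectories from $\mathcal B_{2r}$ stay in $\mathcal B_\eta$ and have bounded cost. So does the trajectory $x^\star$ of $\mu_S$. In particular, each $V_T$ is Lipschitz on $\mathcal B_r$, and it suffices to bound $\nabla V_T-\nabla S$ at a point $x_0\in\mathcal B_r$ of differentiability.

Take the extremal of Lemma 1 and put $q=p-\nabla S(x)$ and $v=u-\mu_S(x)=-\frac12R^{-1}g^\top q$. Since
$$H(x,\nabla S(x)+q)=q^\top F(x)-\tfrac14|g(x)^\top q|_{R^{-1}}^2,$$
the Hamiltonian equations take the form
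$$\dot x=(A_c+E_1)x+g(x)v,\qquad -\dot q=(A_c+E_2)^\top q,$$
with $|E_1|\le C|x|$ and $|E_2|\le C(|x|+|v|)$. The cost bound gives $\|E_i\|_{L^2}\le C$, and $|q(T)|\le C$ because $\phi$ is locally Lipschitz. By (10), first $|q(t)|+|v(t)|\le Ce^{-\lambda(T-t)/2}$, and then $|x(t)|\le Ce^{-\lambda\nu(t)/2}$. Thus $\iota\le C$ for $E_2$. The same reasoning for $x^\star$, where $v=0$, gives $\iota\le C|x_0|$. By (11),
$$|q(0)|\le C\rho(T)|q(T)|,\qquad |x^\star(T)|\le C\rho(T). \tag{12}$$
This proves the upper bound for $\beta=1$.

For $\beta=2$ we have $|q(T)|\le C|x(T)|$, so it remains to show that $|x(T)|\le C|x^\star(T)|$. The difference $\xi=x-x^\star$ satisfies $\xi(0)=0$ and $\dot\xi=A_c\xi+Bv+O(\eta(|\xi|+|v|))$. The Riccati equation gives
$$\tfrac d{dt}|\xi|_P^2=|v|_R^2-|\xi|_{Q_0}^2-|v-G\xi|_R^2+O(\eta(|\xi|^2+|v|^2)).$$
The form $|\xi|_{Q_0}^2+|v-G\xi|_R^2$ is positive definite. Hence there is $c_0\in(0,1)$ such that, for all small $\eta$, the right side is at most $(1-c_0)|v|_R^2$. We may also assume $S\le(1+c_0)|\cdot|_P^2$ on $\mathcal B_\eta$. Comparing the costs of $x$ and $x^\star$ by (9) gives $\int_0^T|v|_R^2\,dt\le S(x(T))+\phi(x^\star(T))$. Therefore
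$$|x(T)-x^\star(T)|_P^2\le(1-c_0^2)|x(T)|_P^2+C|x^\star(T)|^2,$$
and the triangle inequality gives the required bound.

If $\phi\equiv0$, then (9) gives $V^\star(x_0)-V_T(x_0)\ge S(x^\star(T))$ for every small $x_0$. Choose $|x_0|=r'$ with $|e^{A_cT}x_0|=r'\rho(T)$. Since $\iota\le Cr'$, (11) gives $|x^\star(T)|\ge r'\rho(T)/2$ for small $r'$. ∎

### 4.2 Reduction to a Fixed Horizon

Fix a compact neighborhood $K\subset\mathcal D$ of $\Omega$. Take $r$ as in Lemma 5, with $V^\star=S$ on $\mathcal B_r$, and let $\pi$ be the projection onto $\mathcal B_r$. Since $V_t(0)=0$, Lemma 5 shows that the functions $V^\star$, $V_t$ and $((1-a)V^\star+aV_t)\circ\pi$, for $t\ge0$ and $a\in[0,1]$, form a tame family. Let $\tau$ be given by Lemma 4 with $\eta=r/2$. For $T\ge\tau$, define
$$\chi=(V_{T-\tau}-V^\star)\circ\pi,\qquad U_a=\mathcal S_\tau(S\circ\pi+a\chi),\qquad 0\le a\le1.$$
As $\epsilon_{T-\tau}\le C\epsilon_T$, both $\sup|\chi|$ and the Lipschitz constant of $\chi$ are at most $C\epsilon_T$.

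**Lemma 6.** *On $K$ we have $U_0=V^\star$, $U_1=V_T$ and $|V_T-V^\star|\le C\epsilon_T$. The functions $U_a$ are Lipschitz on $K$, uniformly in $a$ and $T$. Their optimal extremals from $K$ are uniformly bounded and satisfy*
$$x(\tau)\in\mathcal B_{r/2},\qquad |p(\tau)-\nabla S(x(\tau))|\le Ca\epsilon_T. \tag{13}$$

*Proof.* By Lemma 4, nearly optimal trajectories end in $\mathcal B_{r/2}$ for every member of the family. Members that agree on $\mathcal B_r$ therefore have the same image under $\mathcal S_\tau$ on $K$. This identifies $U_0$ and $U_1$, and $|U_1-U_0|\le\sup|\chi|$.

Lemma 4 and Assumption 1 bound the optimal pairs in $L^\infty\times L^2$, which gives the Lipschitz bound. Lemma 1 gives (13). Gronwall's inequality in (2) then bounds $p$, and hence $u$. ∎

At a point of differentiability of $V^\star$, differentiating $V^\star(x(t))+\int_0^t\ell$ at $t=0$ along an optimal pair gives $H(x,\nabla V^\star)=0$. Under Assumptions 1 and 2, the only restriction in Definition 1 is thus the continuity of $\mu^\star$.

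### 4.3 Approximation with a Discontinuous Optimal Feedback

The usual interpolation inequality for semiconcave functions would lose a square root in passing from values to gradients. We avoid this loss by treating $a$ as a time variable. The argument is modeled on the $L^1$ Lipschitz continuity in time of bounded-variation solutions of conservation laws.

**Lemma 7.** *If $k\ge2$, then $\|\nabla V_T-\nabla V^\star\|_{L^1(\Omega)}\le C\epsilon_T$ for large $T$.*

*Proof.* Write $\epsilon=\epsilon_T$ and
$$D_a(x,z)=U_a(x+z)-U_a(x)-\nabla U_a(x)^\top z.$$
As in the standard proof of semiconcavity [16], use an optimal control for $U_a(x)$ from the state $x+z$. By (13), for small $z$ the resulting cost is a uniformly $C^{1,1}$ function of $z$ plus a $C\epsilon$-Lipschitz one. Thus, for some vector $\bar p$,
$$U_a(x+z)\le U_a(x)+\bar p^\top z+C|z|^2+C\epsilon|z|.$$
Where $U_a$ is differentiable, this forces $|\bar p-\nabla U_a(x)|\le C\epsilon$. Hence $D_a(x,z)\le C\epsilon^2$ for $|z|\le2\epsilon$.

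Let $\zeta\ge0$ be smooth, supported in the interior of $K$, and equal to one on a neighborhood $\Omega'$ of $\Omega$. Integration by parts gives
$$\int\zeta D_a(x,z)\,dx=\int U_a(x)\big[\zeta(x-z)-\zeta(x)+\nabla\zeta(x)^\top z\big]dx=O(\epsilon^2).$$
Together with the one-sided bound, this yields
$$\|D_a(\cdot,z)\|_{L^1(\Omega')}\le C\epsilon^2,\qquad |z|\le2\epsilon. \tag{14}$$
Next, use the identity
$$(\nabla U_a(x+z)-\nabla U_a(x))^\top z'=D_a(x,z+z')-D_a(x,z)-D_a(x+z,z').$$
Taking $z'$ to be $\epsilon$ times each coordinate vector, we obtain
$$\|\nabla U_a(\cdot+z)-\nabla U_a\|_{L^1(\Omega)}\le C\epsilon,\qquad |z|\le\epsilon. \tag{15}$$

The function $(x,a)\mapsto U_a(x)$ is Lipschitz. If $X$ is the endpoint of an optimal trajectory for $U_a(x)$, then $U_{a'}(x)\le U_a(x)+(a'-a)\chi(X)$ for all $a'$. At points of differentiability we therefore have $\frac{d}{da}U_a(x)=\chi(X)$. By Lemma 1, $X$ is the state component at time $\tau$ of the Hamiltonian orbit from $(x,\nabla U_a(x))$. These orbits stay in a fixed ball, on which the Hamiltonian field is Lipschitz because $k\ge2$. Thus, for almost every $(x,a)$,
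$$\big|\tfrac d{da}[U_a(x+z)-U_a(x)]\big|\le C\epsilon\big(|z|+|\nabla U_a(x+z)-\nabla U_a(x)|\big).$$
Integrate over $\Omega\times[0,1]$ and use (15). With $W=U_1-U_0$, we get $\|W(\cdot+z)-W\|_{L^1(\Omega)}\le C\epsilon^2$ for $|z|\le\epsilon$. Finally,
$$\nabla W^\top z=W(\cdot+z)-W-D_1(\cdot,z)+D_0(\cdot,z).$$
Taking $z$ to be $\epsilon$ times each coordinate vector and using (14) proves the claim. ∎

### 4.4 Approximation with Analytic Data

For analytic data, continuity of $\mu^\star$ rules out conjugate points. We show this by adapting Jacobi's classical argument.

**Lemma 8.** *If the data are real-analytic and $\mu^\star$ is continuous near $\Omega$, then $\|\mu_T-\mu^\star\|_\Omega\le C\epsilon_T$ for large $T$.*

*Proof.* Let $x_0\in\Omega$. Precede any optimal pair for $U_0(x_0)$ by a fixed arc from Lemma 2. The result is optimal on $[-\sigma,\tau]$ for the terminal cost $V^\star$, which equals $S$ near the endpoint. By Lemma 1 it solves the Hamiltonian system, so it is analytic in $t$. It is therefore determined by the fixed arc, and $u(0)=\mu^\star(x_0)$. Its costate is determined by (2) and $p(\tau)=\nabla S(x(\tau))$. Thus the optimal extremal for $U_0(x_0)$ is unique.

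Suppose the claim fails along $T_j\to\infty$ and points $x_j\to\bar x\in\Omega$. Consider the optimal extremals from $x_j$ for $U_1$ and $U_0$, the former with initial costate $\nabla V_{T_j}(x_j)$. Let $d_j$ be the distance between their initial costates. Since $|\mu_{T_j}(x_j)-\mu^\star(x_j)|\le Cd_j$, we have $\epsilon_{T_j}/d_j\to0$.

By Lemma 6, every limit of either sequence of extremals is an optimal extremal for $U_0(\bar x)$. Both sequences therefore converge to it, and $d_j\to0$. Divide their difference by $d_j$ and pass to a subsequence. The limit $(z,w,q)$ solves the linearized equations
$$\dot z=\mathcal H_{px}z+\mathcal H_{pu}w,\qquad -\dot q=\mathcal H_{xp}q+\mathcal H_{xx}z+\mathcal H_{xu}w,\qquad 0=\mathcal H_{up}q+\mathcal H_{ux}z+2Rw \tag{16}$$
on $[0,\tau]$. It satisfies $z(0)=0$ and $|q(0)|=1$. By (13), it also satisfies $q(\tau)=\nabla^2S\,z(\tau)$.

The second variation along the extended optimal pair is
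$$I(w)=\int_{-\sigma}^\tau\big(z^\top\mathcal H_{xx}z+2z^\top\mathcal H_{xu}w+2|w|_R^2\big)dt+z(\tau)^\top\nabla^2S\,z(\tau),$$
where $z$ solves the first equation of (16) with $z(-\sigma)=0$. By optimality, $I\ge0$ on bounded variations. Extend the limit $(z,w)$ by zero on $[-\sigma,0)$. On $[0,\tau]$ the integrand equals $-\frac d{dt}(q^\top z)$, so $I(w)=0$ and $w$ minimizes $I$.

Continue $q$ backward using the second equation of (16). Stationarity of $I$ gives the third equation almost everywhere on $[-\sigma,\tau]$. After eliminating $w$, the pair $(z,q)$ solves a linear system with analytic coefficients. Since $z$ vanishes on $[-\sigma,0]$, it vanishes identically. Then $q(\tau)=0$, so $q\equiv0$, contradicting $|q(0)|=1$. ∎

### 4.5 The Main Result

**Theorem 2.** *Let the data be $C^{k-1,1}$ and satisfy Assumptions 1 and 2. Let $\phi$ be locally Lipschitz and positive semidefinite, and let $\Omega\subset\mathcal D$ be compact. For all sufficiently large $T$, both $V_T$ and $V^\star$ are Lipschitz near $\Omega$, and the following hold.*

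*(a) We have $\|V_T-V^\star\|_\Omega\le C\epsilon_T$. If $\phi\equiv0$ and the origin is interior to $\Omega$, then also $\|V_T-V^\star\|_\Omega\ge c\epsilon_T$.*

*(b) If $\mu^\star$ is continuous near $\Omega$, then*
$$\|\mu_T-\mu^\star\|_\Omega\le C\epsilon_T^{k/(2k+1)}.$$

*(c) If $\mu^\star$ is continuous near $\Omega$ and the data are real-analytic, then*
$$\|\mu_T-\mu^\star\|_\Omega\le C\epsilon_T.$$

*(d) If $k\ge2$, then, whether or not $\mu^\star$ is continuous,*
$$\|\mu_T-\mu^\star\|_{L^\alpha(\Omega)}\le C\epsilon_T^{1/\alpha},\qquad 1\le\alpha<\infty.$$

*Proof.* Part (a) follows from Lemmas 5 and 6. By Assumption 1, the infimum defining $V_T$ is attained, and Lemma 6 gives $\Delta\le C\epsilon_T$ in Theorem 1. This proves (b). Part (c) is Lemma 8. For (d), interpolate between Lemma 7 and the uniform gradient bound of Lemma 6. ∎

**Remark 2.** To leading order, a uniform feedback tolerance $\varepsilon$ is reached by the horizon $\frac{2k+1}{k\beta\lambda}\ln\frac1\varepsilon$ in case (b), and by $\frac1{\beta\lambda}\ln\frac1\varepsilon$ in case (c). The number $\lambda$ is computed from one algebraic Riccati equation.

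## 5 Examples

Write $x=e^s(\cos\theta,\sin\theta)\in\mathbb R^2$ and $Jx=(-x_2,x_1)$. For $\beta\in\{1,2\}$, take $R=1$ and
$$f=-x,\qquad g=\gamma(s)Jx,\qquad Q=2|x|^2+b(s)\Theta(\theta),\qquad \phi=|x|^\beta\Phi(\theta),$$
where $\Phi(\theta)=(\cos\theta+2\sin\theta)^2$. The function $b\ge0$ is smooth, is supported in $[-2,-1]$, and has integral one. The function $\Theta\ge0$ is smooth and $2\pi$-periodic. Unless stated otherwise, $\gamma$ is positive on $(0,1)$, zero elsewhere, and symmetric about $1/2$, with $\int\gamma^2=1$.

The dynamics are $\dot s=-1$ and $\dot\theta=\gamma(s)u$. Both assumptions hold, $A_c=-I$, and $\epsilon_T=e^{-\beta T}$. Put $\Gamma(s)=\int_0^s\gamma^2$ and $\Omega=\{1/2\le s\le2\}$. Steering the angle to $\omega$ has minimal cost $(\omega-\theta)^2/\Gamma(s)$. Hence, near $\Omega$ and for $T\ge5$,
$$V_T=|x|^2(1-e^{-2T})+\min_{\omega\in\mathbb R}\Big\{\Theta(\omega)+\epsilon_T|x|^\beta\Phi(\omega)+\frac{(\omega-\theta)^2}{\Gamma(s)}\Big\}. \tag{17}$$
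Deleting the terms that depend on $T$ gives $V^\star$. Where the minimizer $\omega$ is unique, the value is differentiable and the feedback equals $\gamma(s)(\omega-\theta)/\Gamma(s)$.

### 5.1 Sharpness of the Exponent $k/(2k+1)$

Let $\gamma$ be a multiple of $s^k(1-s)^k$ on $[0,1]$, so that the data are $C^{k-1,1}$. Since $\Phi'(0)=4$ and $\Phi''(0)=6$, there is $\omega_0\in(0,1)$ with $\Phi'\ge2$ and $\Phi''>0$ on $[-\omega_0,\omega_0]$. Choose $\Theta$ even with $\Theta''=-2+\vartheta$, where $\vartheta\ge0$ has mean $2$ and vanishes exactly on $[-\omega_0,\omega_0]$ modulo $2\pi$.

For large $T$, the expression minimized in (17) is strictly convex, so $V_T$ is $C^1$ near $\Omega$. For $V^\star$ the minimizer is unique when $s<1$, and there $\mu^\star=-\frac12\gamma(s)\Theta'(\omega)$. As $\mu^\star=0$ for $s\ge1$, it is continuous near $\Omega$. By symmetry, it vanishes at $\theta=0$.

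Take $\theta=0$, and choose $s<1$ with $1/\Gamma(s)-1=\epsilon_T$. The minimizer in (17) satisfies
$$\int_0^\omega\vartheta+2\epsilon_T\omega+\epsilon_T|x|^\beta\Phi'(\omega)=0. \tag{18}$$
This is impossible for $|\omega|\le\omega_0$. Since $1-\Gamma(s)\asymp(1-s)^{2k+1}$, at this point
$$|\mu_T-\mu^\star|\ge\omega_0\gamma(s)\ge c\,\epsilon_T^{k/(2k+1)}.$$
Thus the exponents in Theorem 1 and Theorem 2(b) are attained.

Requiring $V^\star$ to be $C^1$ does not increase the exponent. Let $\vartheta$ vanish only on $2\pi\mathbb Z$, with $\vartheta=\omega^{2j}$ near zero. Both values are then $C^1$ near $\Omega$, and (18) gives $|\omega|\ge c\epsilon_T^{1/(2j+1)}$. The feedback error is at least $c\epsilon_T^{k/(2k+1)+1/(2j+1)}$, and $j$ is arbitrary.

Finally, keep the first choice of $\vartheta$, but take $\gamma\in C^\infty$ decreasing near $s=1$. Then $1-\Gamma(s)\le(1-s)\gamma(s)^2$ near $s=1$, so $\epsilon_T^{-1/2}\|\mu_T-\mu^\star\|_\Omega\to\infty$. For $C^\infty$ data, Theorem 2(b) gives every exponent below $1/2$, and $1/2$ itself can fail.

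### 5.2 An Analytic System

Take $\gamma\equiv1$ and $\Theta\equiv0$. The system is bilinear, $V^\star=|x|^2$ and $\mu^\star=0$. Formula (17) holds with $T$ in place of $\Gamma$. For large $T$ its minimizer is unique and equals $\theta+O(T\epsilon_T)$. Hence
$$\mu_T=-\tfrac12\epsilon_T|x|^\beta(\Phi'(\theta)+o(1)),\qquad V_T-V^\star=\epsilon_T|x|^\beta(\Phi(\theta)+o(1))-e^{-2T}|x|^2.$$
The rates in (a) and (c) are attained for both values of $\beta$.

### 5.3 A Moving Discontinuity

Take $\gamma$ smooth and $\Theta=3(1+\cos\theta)$, and consider the part of $\Omega$ where $0.8\le\Gamma\le0.9$. At $\theta=0$, the minimizers for $V^\star$ are $\pm\omega_1$, where $\omega_1\in(0,\pi/2)$ solves $\sin\omega_1/\omega_1=2/(3\Gamma)$. For small $\theta$ and large $T$, all minimizers for both values lie near $\pm\omega_1$.

The expression minimized in (17), evaluated at $\omega$ and at $-\omega$, has difference
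$$4\epsilon_T|x|^\beta\sin2\omega-4\omega\theta/\Gamma.$$
For $0<\theta<c\epsilon_T$ and $\omega$ near $\omega_1$, this is positive, while its counterpart for $V^\star$ is negative. The finite-horizon minimizer therefore lies near $-\omega_1$, and the infinite-horizon one near $\omega_1$. Thus $|\mu_T-\mu^\star|\ge c$ on a set of area at least $c\epsilon_T$. The rate in (d) is attained for every $\alpha$, and the continuity hypothesis in (b) cannot be dropped.

### 5.4 The Role of the Assumptions

In both of the following examples the data meet the conditions stated in [1], and $V^\star$ is smooth. We do not claim that $V_T$ is differentiable everywhere.

*Without Assumption 1, the values need not converge to $V^\star$.* Let $\dot x=u$ on $\mathbb R$, with $R=1$, $Q=x^2/(1+x^2)^4$ and $\phi\equiv0$. Assumption 2 holds, and $V^\star=x^2/(1+x^2)$. From $x>0$, the outward feedback $u=\sqrt Q$ has total cost $1/(1+x^2)$. Hence $V_T(2)\le1/5<4/5=V^\star(2)$ for every $T$.

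*Without Assumption 2, the feedbacks can diverge while the values converge.* In the plane, take
$$f=-x+9\sin\theta\,Jx,\qquad g=\gamma(s)Jx,\qquad Q=2|x|^2,\qquad R=1,\qquad \phi=x_2^2,$$
with $\gamma=s(1-s)$ on $[0,1]$ and zero elsewhere. The data are locally Lipschitz and Assumption 1 holds, but $f$ is not differentiable at the origin. We have $V^\star=|x|^2$, $\mu^\star=0$ and $|V_T-V^\star|\le e^{-2T}|x|^2$.

Choose a point of differentiability of $V_T$ with $s_0\in[e^{-5T},2e^{-5T}]$ and $\theta_0\in[e^{-9T},2e^{-9T}]$. The angle obeys $\dot\theta=9\sin\theta+\gamma(s_0-t)u$, so the control acts only on $[0,s_0]$. Steering $\theta$ linearly to zero in time $s_0/2$ costs $O(\theta_0^2/s_0^3)=O(e^{-3T})$ and removes the terminal cost. An optimal trajectory therefore has $\sin^2\theta(T)=O(e^{-T})$.

On $[s_0,T]$, the quantity $\tan(\theta/2)$ is multiplied by $e^{9(T-s_0)}$. For large $T$, this excludes $\theta(s_0)\in[\theta_0/2,2\theta_0]$. Gronwall's inequality then gives $\int_0^{s_0}\gamma|u|\,dt\ge c\theta_0$. By the maximum principle, $u=-\frac12\gamma p_\theta$ with $\dot p_\theta=-9p_\theta\cos\theta$, so $|u(t)|\le C|u(0)|$ on $[0,s_0]$. Consequently,
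$$\|\mu_T-\mu^\star\|_{\mathcal B_2}\ge|u(0)|\ge c\,\theta_0/s_0^2\ge c\,e^{T}.$$
Uniform convergence of the values alone thus does not imply that of the feedbacks, and the gradient factor in Theorem 1 cannot be removed.

## 6 Conclusion

For problems with a nondegenerate equilibrium in which bounded cost implies bounded trajectories, we obtained sharp rates at which finite-horizon feedbacks approach the infinite-horizon one. When the optimal feedback is continuous, the uniform rate is the value rate raised to the power $k/(2k+1)$ for $C^{k-1,1}$ data, and the full value rate for analytic data. For $C^{1,1}$ data the full rate holds in $L^1$, even across discontinuities.

It remains open to combine these bounds with the training error of a neural network, and to find explicit rates at degenerate equilibria.
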